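\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\hw}{\hat{w}}
\newcommand{\heta}{\hat{\eta}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Portfolio Quality under Constraints and Costs:\\
a Cram\'er-Rao Bound in the Convex Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A manager uses past returns to select from an arbitrary compact menu of
trading schemes with known risks and costs. Suppose the model of returns is
regular, and its score is dominated in the convex order by $\Norm(0,NI)$.
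Then, on average over any isotropic Gaussian distribution of the
risk-adjusted mean, no selection rule achieves a higher net signal-noise
ratio than the best rule given $N$ Gaussian observations. The condition on
the score is also \emph{necessary} for this to hold for all menus and all
such distributions. For a centered distribution and no costs, the bound is
$\sqrt{N}\zeta^2/\sqrt{d+N\zeta^2}$, where $\zeta$ is the average optimal
signal-noise ratio and $d$ is the squared Gaussian width of the menu. A
worst-case form holds up to a term of order $\zeta/\sqrt d$ for large $d$.
Under the same condition, every estimator of the mean has at least the
Gaussian minimax risk for every even convex loss. Under regularity alone,
the worst-case expected norms of the error and of the score have a product
of at least half the squared expected norm of a standard Gaussian vector.
This holds for every norm, and one half is sharp. These bounds are valid in
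finite samples and in every dimension.
\end{abstract}

\section{Introduction}

For $p$ assets whose returns have mean $\mu$ and covariance $\Sigma$, the
signal-noise ratio of a portfolio $\nu$ is
$\nu\tp\mu/\sqrt{\nu\tp\Sigma\nu}$. Its largest value, $\zeta$, belongs to
the Markowitz portfolio. \cite{markowitz} A portfolio built from $n$
observations falls short of this. For Gaussian returns, and estimators
satisfying two invariance assumptions, Pav used a Cram\'er-Rao argument to
bound the expected signal-noise ratio by
\begin{equation}\label{eq:pav}
\frac{\sqrt{n}\,\zeta^2}{\sqrt{p-1+n\zeta^2}},
\end{equation}
and concluded that adding assets can do harm unless $\zeta$ grows like
$p^{1/4}$. \cite{pav2014}

Actual managers choose among constrained and nonlinear strategies, pay to
trade, and do not observe Gaussian returns. Pav accordingly asked for a
version of \eqref{eq:pav} covering general trading schemes, with a suitable
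notion of degrees of freedom. He also asked for exact conditions on the
distribution of returns, for weaker assumptions on the estimator, and for
the inclusion of costs. The obstacle is that the Cram\'er-Rao bound controls
a covariance matrix. The value of a constrained choice is the expectation of
a general convex function, which second moments do not determine.

Later work has found the exact distribution of the signal-noise ratio of
the sample Markowitz portfolio under Gaussian returns, \cite{kwz} and has
produced estimators of the ratio achieved after selection.
\cite{paulsen,pav2026} Da, Nagel and Xiu find the best feasible Sharpe ratio
in a large cross section of alphas. \cite{dnx} Chen, Kelly and Malamud bound
the squared error of linear forecasts, and of all forecasts when ridge
regression is Bayes optimal. \cite{ckm} These results concern particular
estimators or quadratic objectives.

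Here we replace the ordering of covariance matrices by the convex order.
Theorem~\ref{thm:main} shows that a regular model obeys the Gaussian bound,
for every menu, cost and isotropic Gaussian prior, if and only if its score
is below a Gaussian in that order. Theorem~\ref{thm:error} shows that the
estimation error is then above a Gaussian in the same order. It also gives a
Cram\'er-Rao inequality for arbitrary norms, with the best constant, which
needs only regularity. Section~\ref{sec:div} shows that, for Gaussian returns
with known covariance, these bounds determine the minimax loss of
signal-noise ratio within a factor of nine, for every menu and every cost.

When returns are Gaussian, the average-case bound is a conjugate prior
calculation of the kind familiar from the optimizer's curse. \cite{smith}
Our contribution there is to identify the models to which it extends without
loss. The integration by parts against a prior is that of van Trees.
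\cite{vantrees,gill} The mixing of two scores is the device of Stam and
Blachman. \cite{stam,blachman} In one dimension our comparisons are close to
Lehmann's ordering of location experiments. \cite{lehmann} Gaussian lower
bounds for general losses are classical in the limit of large samples.
\cite{hajek}

\section{Net signal-noise ratio}\label{sec:main}

We work in risk space. Put $\eta=\Sigma^{-1/2}\mu$. A portfolio $\nu$ of unit
risk corresponds to the unit vector $w=\Sigma^{1/2}\nu$, and has signal-noise
ratio $w\tp\eta$. We treat $\Sigma$ as known, which can only help the manager.

A \emph{menu} is a nonempty compact subset $K$ of the closed unit ball of
$\R^p$, together with a continuous cost $c:K\to\R$. Neither need be convex.
A vector shorter than one is a scheme which leaves part of its unit risk
budget unused, or spends it on exposures known to have zero mean. Define the
net signal-noise ratio and its optimum by
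\[
q(w,\eta)=w\tp\eta-c(w),\qquad \zeta_*(\eta)=\max_{w\in K}q(w,\eta).
\]
The function $\zeta_*$ is convex and $1$-Lipschitz. The manager observes data
$X$, whose law depends on $\eta$, and selects $\hw=\hw(X)\in K$. We require
only that $\hw$ be measurable. Any randomization is counted as part of $X$.

\begin{assumption}[Regularity]
The data have densities $L_\eta$, $\eta\in\R^p$. The map $\eta\mapsto L_\eta$
is continuously differentiable into $L^1$, with gradient $S_\eta L_\eta$. Both
$L_\eta(x)$ and $S_\eta(x)$ are jointly measurable, and
$\sup_\eta\E_\eta|S_\eta|<\infty$.
\end{assumption}

We write $S=S_\eta(X)$ for the score. For a bounded statistic $A$, the
function $\E_\eta A$ has the bounded continuous gradient $\E_\eta[AS]$.

Throughout, $Z$ is a standard Gaussian vector independent of everything else,
and $C^1_b$ is the class of bounded functions with bounded continuous
gradient. For integrable random vectors, $U\preceq U'$ means that
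$\E\phi(U)\le\E\phi(U')$ for every convex $\phi:\R^p\to\R$. By monotone
convergence it is enough to check maxima of finitely many affine functions.
The order is preserved by linear maps and by concatenation of independent
vectors.

\begin{assumption}[Score Domination]
For some $N>0$, and every $\eta$, we have $S\preceq\sqrt{N}Z$ under $\E_\eta$.
\end{assumption}

For $n$ Gaussian observations this holds with $N=n$. Testing it on quadratic
functions alone would say that the Fisher information is at most $NI$.

Fix $\eta_0\in\R^p$ and $\sigma>0$, and draw
$\eta\sim\Norm(\eta_0,\sigma^2I)$. Define
\begin{equation}\label{eq:defs}
W(s)=\E\zeta_*(\eta_0+sZ),\qquad
\lambda=\frac{1}{1+N\sigma^2},\qquad
v=\frac{\sqrt{N}\sigma^2}{\sqrt{1+N\sigma^2}} .
\end{equation}
A manager who knew $\eta$ would earn $W(\sigma)$ on average.

Let $u(\eta)=\E_\eta\hw$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
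\E\big[\hw\tp(\eta-\eta_0)\big]=\sigma^2\E\dv u(\eta)
=\sigma^2\E\big[\hw\tp S\big].
\end{equation}
We may therefore replace any fraction of $\eta-\eta_0$ by the same fraction
of $\sigma^2S$. With
\[
Y=\eta_0+(1-\lambda)(\eta-\eta_0)+\lambda\sigma^2S,
\]
we obtain a bound from which the estimator has disappeared:
\begin{equation}\label{eq:master}
\E q(\hw,\eta)=\E q(\hw,Y)\le\E\zeta_*(Y).
\end{equation}
Now apply Score Domination, conditionally on $\eta$:
\begin{equation}\label{eq:dom}
\E_\eta\zeta_*(Y)\le H(\eta):=
\E_Z\zeta_*\big(\eta_0+(1-\lambda)(\eta-\eta_0)+\lambda\sigma^2\sqrt{N}Z\big).
\end{equation}
Since $(1-\lambda)^2\sigma^2+\lambda^2\sigma^4N=v^2$, we have
$\E H(\eta)=W(v)$, and so $\E q(\hw,\eta)\le W(v)$.

For $n$ Gaussian observations, with sample mean $\bar y$ in risk space, the
score is $n(\bar y-\eta)$. Then $Y=\eta_0+(1-\lambda)(\bar y-\eta_0)$ is
observable. Maximizing $q(\cdot,Y)$ gives equality in both \eqref{eq:master}
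and \eqref{eq:dom}.

Conversely, suppose only that the model is regular and that
$\E q(\hw,\eta)\le W(v)$ always holds. Fix $\eta_0$ and a function
$\phi(y)=\max_{j\le m}(w_j\tp y-b_j)$, with distinct $w_j$ in the unit ball.
Take the menu $\{w_j\}$ with costs $c(w_j)=w_j\tp\eta_0+\sigma^2b_j$. (Adding
a constant makes the costs positive, and shifts both sides of the bound
equally.) Let the manager choose an index $\hat\jmath$ maximizing
$w_j\tp S_{\eta_0}(X)-b_j$. This choice does not depend on $\sigma$. By
\eqref{eq:ibp}, the bound divided by $\sigma^2$ reads
\[
\E\big[w_{\hat\jmath}\tp S-b_{\hat\jmath}\big]\le\E\phi(vZ/\sigma^2).
\]
The function $\eta\mapsto\E_\eta[w_{\hat\jmath}\tp S-b_{\hat\jmath}]$ is
bounded and continuous. Letting $\sigma\to0$ gives
$\E_{\eta_0}\phi(S)\le\E\phi(\sqrt NZ)$. Every maximum of finitely many
affine functions is a positive multiple of such a $\phi$. We have proved the
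following.

\begin{theorem}\label{thm:main}
For a regular model and $N>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Score Domination holds with constant $N$.
\item[(b)] For every menu, every estimator, every $\eta_0$ and every
$\sigma>0$,
\begin{equation}\label{eq:bound}
\E q(\hw,\eta)\le W\!\left(\frac{\sqrt N\sigma^2}{\sqrt{1+N\sigma^2}}\right)
\quad\text{when }\eta\sim\Norm(\eta_0,\sigma^2I).
\end{equation}
\end{enumerate}
For $n$ Gaussian observations and $N=n$, the bound is attained for every
menu, $\eta_0$ and $\sigma$.
\end{theorem}

Define the \emph{degrees of freedom} of the menu as its squared Gaussian
width,
\[
d=\Big(\E\max_{w\in K}w\tp Z\Big)^2 .
\]
Take $c=0$, $\eta_0=0$ and $d>0$. Then $W(s)=s\sqrt d$. In terms of the
average optimum $\zeta=\sigma\sqrt d$, the bound becomes
\begin{equation}\label{eq:width}
\E q(\hw,\eta)\le\frac{\sqrt N\zeta^2}{\sqrt{d+N\zeta^2}},
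\end{equation}
which has the form of \eqref{eq:pav}.

The number $\sqrt d$ is the expected best $z$-score when the menu is
backtested on noise, a quantity already used to deflate Sharpe ratios.
\cite{bailey} For a choice among $1000$ uncorrelated strategies,
$d\approx10.5$. With five years of Gaussian returns and
$\zeta=1\,\mathrm{yr}^{-1/2}$, the bound is about $0.57\,\mathrm{yr}^{-1/2}$.

\subsection{The worst case}

An average leaves open the possibility that the estimator does badly only
where there was little to earn. The next theorem excludes this.

\begin{theorem}\label{thm:worst}
Assume Regularity and Score Domination. For every menu, estimator, $\eta_0$
and $\sigma>0$, there is an $\eta$ with
\[
\zeta_*(\eta)>W(\sigma)-\sigma\quad\text{and}\quad
\E_\eta q(\hw,\eta)\le W(v)+\sigma .
\]
In particular, let $c=0$ and $d>1$, and put $d_1=(\sqrt d-1)^2$. For every
$\zeta>0$ there is an $\eta$ with $\zeta_*(\eta)>\zeta$ and
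\begin{equation}\label{eq:worst}
\E_\eta q(\hw,\eta)\le\frac{\sqrt N\zeta^2}{\sqrt{d_1+N\zeta^2}}
+\frac{2\zeta}{\sqrt{d_1}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\chi(\eta)=(\zeta_*(\eta)-W(\sigma)+\sigma)_+$. This is $1$-Lipschitz,
and $\E\chi\ge\sigma$. Integrating by parts with $\chi u$ in place of $u$,
\[
\E\big[\chi\,(q(\hw,\eta)-q(\hw,Y))\big]
=\lambda\E\big[\chi\,\hw\tp(\eta-\eta_0-\sigma^2S)\big]
=\lambda\sigma^2\E\big[u\tp\nabla\chi\big]\le\lambda\sigma^2 .
\]
The function $H$ of \eqref{eq:dom} is $(1-\lambda)$-Lipschitz. By the
Cauchy-Schwarz and Gaussian Poincar\'e inequalities, its covariance with
$\chi$ is at most $(1-\lambda)\sigma^2$. Hence
\[
\E[\chi\,q(\hw,\eta)]\le\E[\chi H]+\lambda\sigma^2
\le W(v)\E\chi+\sigma^2\le(W(v)+\sigma)\E\chi .
\]
Thus $\E_\eta q\le W(v)+\sigma$ at some point where $\chi>0$. For
\eqref{eq:worst}, take $\eta_0=0$ and $\sigma=\zeta/\sqrt{d_1}$. Then
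$W(\sigma)-\sigma=\zeta$, while $W(v)=v\sqrt{d_1}+v$ and $v\le\sigma$.
\end{proof}

\section{The distribution of returns}\label{sec:returns}

Suppose the returns are $x_t=\mu+\Sigma^{1/2}\epsilon_t$, $t\le n$, where the
$\epsilon_t$ are i.i.d.\ with mean zero and identity covariance. Assume their
density $\rho$ has an integrable weak gradient. Since translation is
continuous in $L^1$, the model is regular. Its score is the sum of $n$
independent copies of $\xi=-\nabla\rho(\epsilon)/\rho(\epsilon)$. Say that the
noise \emph{has constant $\kappa$} if $\xi\preceq\sqrt\kappa Z$.

To check this we use a standard interpolation. \cite{npv}

\begin{lemma}\label{lem:stein}
Let $U$ be integrable, and let $\tau$ be a bounded random matrix with
$a\tp\tau a\le\kappa|a|^2$ for all $a$. If $\E[Ug(U)]=\E[\tau\nabla g(U)]$
for all $g\in C^1_b$, then $U\preceq\sqrt\kappa Z$.
\end{lemma}

\begin{proof}
By mollification it suffices to treat smooth convex $\phi$ with bounded first
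and second derivatives. Let $U_r=\sqrt r\,U+\sqrt{(1-r)\kappa}\,Z$. For
$0<r<1$,
\[
\frac{d}{dr}\E\phi(U_r)
=\tfrac12\E\tr\big[(\tau-\kappa I)\nabla^2\phi(U_r)\big]\le0 .\qedhere
\]
\end{proof}

Call $N$ \emph{valid} if statement (b) of Theorem~\ref{thm:main} holds for it.

\begin{theorem}\label{thm:returns}
For returns as above, the following hold.
\begin{enumerate}
\item[(a)] $N=\kappa n$ is valid for every $n$ if and only if the noise has
constant $\kappa$.
\item[(b)] The noise has constant $\kappa$ if $\rho=e^{-V}$, where $V$ has a
bounded continuous Hessian with eigenvalues at most $\kappa$. It also has
constant $\kappa$ if its coordinates are independent and each has constant
$\kappa$.
\item[(c)] If $N=n$ is valid for some $n$, then the noise is Gaussian.
\item[(d)] Suppose the coordinates are i.i.d., and that the score $\xi_1$ of
one coordinate has variance $J$ and satisfies $\E e^{a\xi_1}\le e^{Ja^2/2}$
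for all real $a$. Then the smallest valid $N$ does not depend on $p$, and
equals $(1+o(1))Jn$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a), and the second claim of (b), follow from Theorem~\ref{thm:main} and
the closure properties of the convex order. For the first claim of (b),
integration by parts gives
$\E[\xi g(\xi)]=\E[\nabla^2V(\epsilon)\nabla g(\xi)]$, and
Lemma~\ref{lem:stein} applies.

In (c), Score Domination gives $\E|\xi|^2\le p$. Integration by parts gives
$\E\xi\tp\epsilon=p$, so $\E|\xi-\epsilon|^2\le0$. Thus
$\nabla\rho(y)=-y\rho(y)$, and $\rho$ is Gaussian.

In (d), projection and concatenation reduce the claim to $p=1$. Comparing
variances gives $N\ge Jn$. Fix $\delta>0$ and let $U_n=S/\sqrt{Jn}$. Because
the means agree, $U_n\preceq(1+\delta)Z$ will follow from
\[
\E(\pm U_n-y)_+\le\E((1+\delta)Z-y)_+\quad\text{for all }y\ge0 .
\]
For $y>0$, the inequality $z_+\le e^{yz}/y$ bounds the left side by
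$e^{-y^2/2}/y$. This is below the right side for $y\ge y_0(\delta)$. On
$[0,y_0]$, the central limit theorem and uniform integrability show that the
left side converges uniformly to $\E(Z-y)_+$, which is strictly below the
right side. So $N=(1+\delta)^2Jn$ is valid for large $n$.
\end{proof}

Pav expected his bound to extend to likelihoods more concave than the
Gaussian. For the bounds \eqref{eq:bound}, it is an \emph{upper} limit on
concavity that suffices. Independent standardized $t$ coordinates with $k>2$
degrees of freedom have constant $(k+1)/(k-2)$, whatever the number of assets.

The Fisher information is not in general a valid $N$. Standardized Laplace
noise has $\xi=\pm\sqrt2$ and Fisher information $2$, but its smallest
constant is $\pi$. Indeed $\xi$ has the law of
$\E[\sqrt\pi Z\mid\operatorname{sign}Z]$, and the test function $|y|$ rules
out anything smaller. Part (d) shows that this gap closes as $n$ grows.

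The same example shows that Theorem~\ref{thm:main} covers models which cannot
be simulated from Gaussian data. In a model so simulated, the probability of
each event is analytic in $\eta$. That fails for Laplace returns.

Up to a constant, Score Domination can be checked one direction at a time.
A theorem of van Handel states that if $\E e^{a\tp U}\le e^{|a|^2/2}$ for all
$a$, then $U\preceq CZ$ for a universal $C$. \cite{vanhandel} Since
exponentials are convex, the smallest valid $N$ is within a universal factor
of the largest sub-Gaussian variance of the score over $\eta$.

\section{A Cram\'er-Rao bound in the convex order}\label{sec:cr}

Theorem~\ref{thm:main} bounds from above what the data reveal. The classical
Cram\'er-Rao inequality bounds from below what they leave unknown. For
variances these are the same statement, since the two parts add up to the
prior variance. Other convex functions have no such decomposition, and a
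separate argument is needed.

In the next lemma one may think of $T$ as the negative gradient of the log
density of $e$.

\begin{lemma}\label{lem:cr}
Let $e$ and $T$ be integrable random vectors in $\R^p$ such that
\begin{equation}\label{eq:score}
\E\nabla g(e)=\E[g(e)T]\quad\text{for all }g\in C^1_b .
\end{equation}
\begin{enumerate}
\item[(a)] For every norm, $\E\|e\|\,\E\|T\|\ge\frac12(\E\|Z\|)^2$.
\item[(b)] If $T\preceq\sqrt JZ$ for some $J>0$, then
$Z/\sqrt J\preceq e-\E e$.
\end{enumerate}
\end{lemma}

Conclusions like (b) are known under pointwise bounds on the Hessian of the
log density, by way of Caffarelli's contraction theorem.
\cite{caffarelli,harge,gozlan} Here the hypothesis concerns only the
distribution of $T$. The functional $M$ in the proof is the maximal
correlation of optimal transport, which is known to characterize the convex
order. \cite{wiesel,vanhandel}

\begin{proof}
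Put $e_t=e+\sqrt tZ$, which has a density for $t>0$. Let $\phi$ be convex and
Lipschitz. The components of $G(y)=\E\nabla\phi(y+\sqrt tZ)$ are in $C^1_b$,
and $\dv G(y)=t^{-1/2}\E[\nabla\phi(y+\sqrt tZ)\tp Z]$. By dominated
convergence and \eqref{eq:score},
\begin{equation}\label{eq:heat}
2\frac{d}{dt}\E\phi(e_t)=\E\Big[\nabla\phi(e_t)\tp\frac{Z}{\sqrt t}\Big]
=\E\dv G(e)=\E\big[\nabla\phi(e_t)\tp T\big].
\end{equation}

(a) Take $\phi$ to be the norm, so that $\nabla\phi(e_t)\tp T\le\|T\|$. Using
the symmetry of $Z$, and then integrating \eqref{eq:heat},
\[
\sqrt t\,\E\|Z\|\le\E\|e_t\|\le\E\|e\|+\tfrac t2\E\|T\|
\quad\text{for all }t>0 .
\]
Optimizing over $t$ proves the claim.

(b) By translation and scaling we may assume $\E e=0$ and $J=1$. For distinct
vectors $w_1,\dots,w_m$ and $b\in\R^m$, write
$\phi_b(y)=\max_j(w_j\tp y-b_j)$. We must show
$\E\phi_{b^0}(Z)\le\E\phi_{b^0}(e)$ for each fixed $b^0$. Let
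$\alpha_j=\Pr(\nabla\phi_{b^0}(Z)=w_j)$. Pieces with $\alpha_j=0$ can be
deleted without changing $\phi_{b^0}$, so assume all $\alpha_j>0$. For
integrable $U$, define
\[
M(U)=\min_b\big\{\E\phi_b(U)+\alpha\tp b\big\}.
\]
The minimum exists. Indeed, the objective is unchanged when a constant is
added to all the $b_j$, and is at least $\alpha\tp b-\max_j|w_j|\E|U|$ when
$\min_jb_j=0$. We use three properties of $M$.
\begin{enumerate}
\item[(i)] $M$ is positively homogeneous, increasing in the convex order, and
Lipschitz with respect to $\E|U-U'|$. These are immediate from the definition.
\item[(ii)] If $U$ has a density, then $b$ is a minimizer exactly when
$\nabla\phi_b(U)$ equals each $w_j$ with probability $\alpha_j$. For the
objective is then convex and differentiable, with $j$th partial derivative
$\alpha_j-\Pr(\nabla\phi_b(U)=w_j)$.
\item[(iii)] If a random vector $A$ equals each $w_j$ with probability
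$\alpha_j$, then $\E A\tp U\le M(U)$, whatever the joint law. This follows
from $w_j\tp U\le\phi_b(U)+b_j$.
\end{enumerate}

Fix $t>0$, and let $b$ be a minimizer for $M(e_t)$. Holding $b$ fixed gives an
upper bound on $M(e_{t'})$ which is exact at $t'=t$. So the upper right
derivative $D^+M(e_t)$ is at most $\frac{d}{dt}\E\phi_b(e_t)$. Average the
second and fourth expressions in \eqref{eq:heat}, with weights $t/(1+t)$ and
$1/(1+t)$. This gives
\[
D^+M(e_t)\le\frac12\E\Big[\nabla\phi_b(e_t)\tp\frac{T+\sqrt tZ}{1+t}\Big]
\le\frac12M\Big(\frac{T+\sqrt tZ}{1+t}\Big)\le\frac{M(Z)}{2\sqrt{1+t}} .
\]
The middle step uses (ii) and (iii). The last uses (i) and
$T+\sqrt tZ\preceq\sqrt{1+t}\,Z$.

The continuous function $M(e_t)-\sqrt{1+t}\,M(Z)$ is therefore nonincreasing
on $[0,\infty)$. Since $e$ is centered, $\sqrt tZ\preceq e_t$, and so
\[
M(e)-M(Z)\ge\big(\sqrt t-\sqrt{1+t}\big)M(Z).
\]
Letting $t\to\infty$ gives $M(e)\ge M(Z)$. By (ii), $b^0$ is a minimizer for
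$M(Z)$. Hence
\[
\E\phi_{b^0}(e)\ge M(e)-\alpha\tp b^0\ge M(Z)-\alpha\tp b^0=\E\phi_{b^0}(Z).
\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:error}
Let the model be regular, and let $\heta(X)$ be any estimator of $\eta$.
\begin{enumerate}
\item[(a)] For every norm,
\[
\sup_\eta\E_\eta\|\heta-\eta\|\ge
\frac{(\E\|Z\|)^2}{2\sup_\eta\E_\eta\|S\|}.
\]
No smaller universal constant can replace $2$.
\item[(b)] Assume Score Domination. If $\eta\sim\Norm(\eta_0,\sigma^2I)$ and
the error $e=\heta-\eta$ is integrable, then
\[
\frac{Z}{\sqrt{N+\sigma^{-2}}}\preceq e-\E e .
\]
\item[(c)] Assume Score Domination. For every even convex $\ell:\R^p\to\R$,
\[
\sup_\eta\E_\eta\ell(\heta-\eta)\ge\E\ell\big(Z/\sqrt N\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Draw $\eta\sim\Norm(\eta_0,\sigma^2I)$. For $g\in C^1_b$, the function
$\E_\eta g(\heta-\eta)$ has gradient $\E_\eta[g(e)S-\nabla g(e)]$. Gaussian
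integration by parts then gives \eqref{eq:score}, with
\[
T=S-(\eta-\eta_0)/\sigma^2 .
\]

In (a) we may assume the left side is finite. Apply Lemma~\ref{lem:cr}(a),
use $\E\|T\|\le\sup_\eta\E_\eta\|S\|+\E\|Z\|/\sigma$, and let
$\sigma\to\infty$. For sharpness, let $\heta$ be a single observation of
$\eta$ in noise with independent coordinates of density $e^{-|y|}/2$, and use
the maximum norm. Then $\|S\|=1$ and $\E\|e\|=\sum_{j\le p}1/j\sim\log p$,
while $(\E\|Z\|)^2\sim2\log p$.

In (b), conditioning on $\eta$ shows that $T\preceq\sqrt{N+\sigma^{-2}}\,Z$,
and Lemma~\ref{lem:cr}(b) applies.

In (c) we may again assume the left side is finite. An even convex function
is invariant along some subspace and grows at least linearly on its
orthogonal complement. Projecting $\heta$ onto that complement leaves the loss
unchanged and makes $e$ integrable. Put $s=(N+\sigma^{-2})^{-1/2}$. By (b)
and symmetry, $\E\ell(e)\ge\E\ell(\E e+sZ)\ge\E\ell(sZ)$. Let
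$\sigma\to\infty$ and use Fatou's lemma.
\end{proof}

Nothing in this theorem is specific to returns; $\eta$ may be the parameter of
any regular model. Cram\'er-Rao inequalities obtained from H\"older's
inequality measure the score in the \emph{dual} norm. \cite{bercher} For the
maximum norm and Gaussian data they miss the factor $\sqrt{\log p}$. Part (a)
uses the same norm twice, and for Gaussian data it is within a factor of two
of the truth for every norm.

The Markowitz weights $\Sigma^{-1/2}\eta$ are linear in $\eta$. Part (c)
therefore bounds the cost of trading from estimated weights to the correct
ones, for every even convex schedule of trading costs. In the worst case that
cost is at least what the plug-in portfolio would pay, given $\Sigma$ and $N$
Gaussian observations.

\section{Diversification}\label{sec:div}

First suppose there are no costs. A manager who knows only that some scheme
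on the menu has signal-noise ratio at least $\zeta$ can guarantee
\[
Q(\zeta)=\sup_{\hw}\ \inf_{\eta:\,\zeta_*(\eta)\ge\zeta}\E_\eta q(\hw,\eta).
\]
With $N$ fixed and $d\to\infty$, the bound \eqref{eq:worst} on $Q(\zeta)$
tends to zero whenever $\zeta=o(d^{1/4})$. Thus the fourth-root law extends to
all menus. The next theorem shows that $d$ is the correct measure of size.

\begin{theorem}\label{thm:dof}
Let returns be Gaussian with known covariance, and let $c=0$. Along any
sequence of problems with $d\to\infty$ and $n\zeta^2/d\to x\in(0,\infty)$,
\[
1-\frac1{\sqrt x}\le\liminf\frac{Q(\zeta)}{\zeta}
\le\limsup\frac{Q(\zeta)}{\zeta}\le\sqrt{\frac{x}{1+x}} .
\]
The upper limit is attained when $K$ is the unit sphere, and the lower limit
when $K$ is an orthonormal basis.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:worst}. For the lower bound, write
$\bar y=\eta+Z/\sqrt n$, and let $\hw$ maximize $w\tp\bar y$. Then
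$\hw\tp\eta=\zeta_*(\bar y)-\hw\tp Z/\sqrt n$. By Jensen's inequality its
expectation is at least $\zeta_*(\eta)-\sqrt{d/n}$.

For the sphere, $d\sim p$. When $|\eta|=r$, the cosine between $\bar y$ and
$\eta$ has the law of
\[
\frac{\sqrt n\,r+Z_1}{\sqrt{(\sqrt n\,r+Z_1)^2+Z_2^2+\dots+Z_p^2}} .
\]
This increases with $r$, and at $r=\zeta$ it tends in probability to
$\sqrt{x/(1+x)}$.

For the basis, $d\sim2\log p$. Fix $0<\delta<1$. Give one uniformly chosen
coordinate of $\eta$ the value $\zeta$, and the others the value
$\zeta-(1-\delta)\sqrt{2\log p/n}$. The Bayes rule picks the largest sample
mean. It finds the good coordinate with probability tending to zero, since
the maximum of $p-1$ standard Gaussians is $(1+o(1))\sqrt{2\log p}$ in
probability. Hence $\limsup Q(\zeta)/\zeta\le1-(1-\delta)/\sqrt x$.
\end{proof}

In this setting, then, a sample size of order $d/\zeta^2$ is necessary and
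sufficient to secure any fixed fraction of $\zeta$.

\subsection{Diversification under trading costs}

With costs, the role of $\sqrt{d/n}$ is played by $\Omega(n^{-1/2})$, where
\[
\Omega(s)=\sup_\eta\big\{\E\zeta_*(\eta+sZ)-\zeta_*(\eta)\big\}.
\]
This is the largest upward bias of the optimized backtest as an estimate of
$\zeta_*$. Define the \emph{regret} of an estimator as
$\sup_\eta\{\zeta_*(\eta)-\E_\eta q(\hw,\eta)\}$.

\begin{theorem}\label{thm:regret}
Fix any menu. Under Regularity and Score Domination, every estimator has
regret at least $(1-2^{-1/2})\,\Omega(N^{-1/2})$. For Gaussian returns with
known covariance, the maximizer of $q(\cdot,\bar y)$ has regret at most
$(1+\sqrt2)\,\Omega(n^{-1/2})$.
\end{theorem}

\begin{proof}
Put $\beta=2^{-1/2}$. Take $\sigma=N^{-1/2}$, so that $v=\beta\sigma$. By
Theorem~\ref{thm:main} and the convexity of $W$, the regret is at least
\[
W(\sigma)-W(\beta\sigma)\ge(1-\beta)\big(W(\sigma)-W(0)\big).
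\]
Now take the supremum over $\eta_0$.

For the upper bound, let $\sigma=n^{-1/2}$, write $\bar y=\eta+\sigma Z$, and
center $W$ at $\eta_0=\eta$. Since $q(\hw,\cdot)$ is affine,
\[
\zeta_*(\bar y)=q(\hw,\bar y)
\le\beta\,\zeta_*(\eta+\sqrt2\sigma Z)+(1-\beta)\,q(\hw,\eta).
\]
Splitting $\sqrt2Z$ into two independent standard Gaussians gives
$W(\sqrt2\sigma)\le W(\sigma)+\Omega(\sigma)$. Taking expectations therefore
yields $W(\sigma)-\E_\eta q\le\beta\,\Omega(\sigma)/(1-\beta)$. Finally,
$W(\sigma)\ge\zeta_*(\eta)$ and $\beta/(1-\beta)=1+\sqrt2$.
\end{proof}

The ratio of the two constants is less than nine. For Gaussian returns with
known covariance, no shrinkage or regularization improves the worst-case
regret of picking the best net backtest by more than this factor.

Costs can change the fourth-root law. Take $p$ uncorrelated assets of unit
variance, let $K$ be the unit ball, and put $\eta_0=0$ and
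$\zeta=\sigma\sqrt p$. Let the cost be a fixed multiple $a>0$ of the typical
premium, $c(w)=a\sigma\sum_i|w_i|$. Then
$\zeta_*(\eta)^2=\sum_i(|\eta_i|-a\sigma)_+^2$. As $p\to\infty$, the ratio
$W(\sigma)/\zeta$ tends to a positive constant, so a manager who knew $\eta$
would keep a fixed share of the gross optimum. However,
$\E(|Z_1|-y)_+^2\le e^{-y^2/2}$ for $y\ge0$, and
$v\le\min(\sigma,\sqrt N\sigma^2)$. Theorem~\ref{thm:main} thus gives
\[
\E q(\hw,\eta)\le v\sqrt p\,e^{-a^2\sigma^2/(4v^2)}
\le\zeta\exp\Big(-\frac{a^2p}{4N\zeta^2}\Big).
\]
For fixed $N$ and $\zeta=p^\gamma$, this tends to zero for every $\gamma<1/2$.

\section{Generalizations}

\subsection{Schemes nonlinear in features}

Let the features $f_1,\dots,f_n$ share the law of a variable $f$. They may be
dependent, but their joint law must not involve $\eta$. Consider $m\ge2$
schemes, the $j$th of which holds the positions $\nu_j(f)$. These are
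arbitrary measurable functions, distinct and of unit length for the inner
product $\langle\nu,\nu'\rangle=\E[\nu(f)\tp\Sigma\nu'(f)]$. As in
\cite{pav2014}, risk is thus measured by expected conditional variance.

Let $\psi_1,\dots,\psi_p$ be an orthonormal basis of their span, so that $p$
is no longer the number of assets. Let $w_j$ be the coordinates of $\nu_j$ in
this basis. Suppose
\[
x_t=\Sigma\sum_k\eta_k\psi_k(f_t)+\Sigma^{1/2}\epsilon_t ,
\]
where the noise is as in Section~\ref{sec:returns}, has constant $\kappa$, and
is independent of the features. Scheme $j$ then has expected return
$w_j\tp\eta$. A worst-case bound for this model applies to any model which
contains it. Define
\[
R=\max_{i\ne j}\frac{n^{-1}\sum_t|\Sigma^{1/2}(\nu_i-\nu_j)(f_t)|^2}
{\E|\Sigma^{1/2}(\nu_i-\nu_j)(f)|^2}.
\]

\begin{theorem}\label{thm:features}
In this model, for the menu $\{w_j\}$ with any costs, \eqref{eq:bound} and the
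first claim of Theorem~\ref{thm:worst} hold with $W(v)$ replaced by its
expectation over the features, where $v$ is computed from $N=\kappa nR$.
Without costs, \eqref{eq:width} and \eqref{eq:worst} hold with
$N=\kappa n\E R$.
\end{theorem}

\begin{proof}
Condition on the features. The model is then regular, and the $k$th
coordinate of its score is $\sum_t\psi_k(f_t)\tp\Sigma^{1/2}\xi_t$. Hence
$S\preceq G$, where the Gaussian vector $G$ is obtained by replacing the
$\xi_t$ with independent copies of $\sqrt\kappa Z$. By the definition of $R$,
\[
\E\big((w_i-w_j)\tp G\big)^2\le N|w_i-w_j|^2 .
\]
The Sudakov-Fernique inequality states that, of two Gaussian vectors with the
same mean, one with larger variances for all differences of coordinates has
the larger expected maximum. \cite{chatterjee} This gives \eqref{eq:dom},
which was the only use of Score Domination in either proof. Average the
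resulting inequalities for $\E q$ and $\E[\chi q]$ over the features. The last
claim follows because $v$ is concave in $N$.
\end{proof}

For a fixed menu and stationary ergodic features, $\E R\to1$ by the ergodic
theorem. Only pairs of schemes enter $R$, so the dimension of their span may
far exceed $n$.

\subsection{Prior restrictions on the mean}

The manager may know, for example, that expected returns are positive. By
Caffarelli's theorem, $\Norm(0,\sigma^2I)$ conditioned on a convex set with
nonempty interior is the image of a standard Gaussian under a
$\sigma$-Lipschitz map. \cite{caffarelli} Such knowledge is therefore covered
by the following.

\begin{theorem}\label{thm:prior}
Assume Regularity and Score Domination. Let $\eta=F(G)$, where $G$ is a
standard Gaussian vector of any dimension and $F$ is $\sigma$-Lipschitz. Then
$\E q(\hw,\eta)\le W(v)$ for every menu and estimator, with $\eta_0=\E\eta$.
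\end{theorem}

\begin{proof}
Let $G'$ be an independent copy of $G$, and put
\[
\tau=\int_0^1DF\big(rG+\sqrt{1-r^2}\,G'\big)\,DF(G)\tp\,dr .
\]
Its operator norm is at most $\sigma^2$. The Gaussian covariance identity
\cite{houdre} gives $\E[(\eta-\eta_0)g(\eta)]=\E[\tau\nabla g(\eta)]$ for
$g\in C^1_b$. So \eqref{eq:master} holds with $\tau S$ in place of
$\sigma^2S$. Given $G$ and $G'$, we have
$\tau S\preceq\sqrt N\tau Z\preceq\sqrt N\sigma^2Z$, and hence
$\E q\le\E H(\eta)$. Lemma~\ref{lem:stein} gives $\eta-\eta_0\preceq\sigma Z$.
Since $H$ is convex, $\E H(\eta)\le W(v)$.
\end{proof}

\section{Examples}

\subsection{The unconstrained portfolio}

When $K$ is the whole sphere, $p-1\le d\le p$, so \eqref{eq:width} nearly
reproduces \eqref{eq:pav}. The same method reproduces it exactly, in the
manner of a van Trees inequality on a manifold. \cite{jupp} Let $p\ge2$, and
draw $\eta$ uniformly from the sphere of radius $\zeta$. Let $P$ be the
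projection orthogonal to $\eta$, and put $\sigma^2=\zeta^2/(p-1)$. The
divergence theorem on the sphere gives
$\E\hw\tp\eta=\sigma^2\E\hw\tp PS$. If the Fisher information is at most
$NI$, it follows that
\[
\E\hw\tp\eta\le\Big(\E\big|(1-\lambda)\eta+\lambda\sigma^2PS\big|^2\Big)^{1/2}
\le v\sqrt{p-1}=\frac{\sqrt N\zeta^2}{\sqrt{p-1+N\zeta^2}} .
\]
Thus \eqref{eq:pav} holds for every estimator, on average over directions.
Second moments suffice for this particular menu, because its $\zeta_*$ is the
Euclidean norm.

\subsection{A scheme with one parameter}

It was suggested in \cite{pav2014} that the degrees of freedom of a
parametrized scheme might be the rank of a derivative. Consider the menu
\[
w(\omega)=m^{-1/2}(\cos k\omega,\ \sin k\omega)_{k=1}^m\in\R^{2m},
\qquad0\le\omega\le2\pi ,
\]
which describes a search for a cycle of unknown frequency. The derivative has
rank one everywhere. The points $w(2\pi j/m)$, $1\le j\le m$, are orthonormal,
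however, so $d\ge(2+o(1))\log m$. By Theorem~\ref{thm:dof}, the effect size
$n\zeta^2$ needed to secure a fixed fraction of $\zeta$ grows without bound
in $m$. The rank does not detect this.

\section{Discussion}

These bounds hold on average over $\eta$, or at some unfavorable $\eta$. They
cannot hold at every $\eta$ for every estimator, since a manager who ignores
the data may hold the best scheme by luck. They concern selection from the
stated menu. If blends of schemes are allowed, the blends must be put on the
menu, and $d$ may increase.

Score Domination is necessary for the whole family of bounds
\eqref{eq:bound}. A single menu can need less, as the unconstrained portfolio
shows. The bounds remain true when $\Sigma$ is unknown, but the statements
that they are attained assume it is known.

\subsection{Future work}

\begin{enumerate}
\item The two limits in Theorem~\ref{thm:dof} cannot be improved using $d$
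alone. What further property of the menu locates $Q(\zeta)$ between them?
\item We treat a manager who selects once and then trades. What is the sharp
bound when the scheme is revised as data arrive, and revisions are costly?
\item Theorem~\ref{thm:error}(c) lets $\eta$ range over all of $\R^p$. Is the
minimax risk still at least that of the Gaussian model when $\eta$ is
confined to a convex set?
\end{enumerate}

\end{document}
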